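\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\LS}{\mathsf{LS}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\Sec}{\mathsf{Sec}}
\newcommand{\Core}{\mathsf{Core}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\True}[1]{\llbracket #1\rrbracket}
\newcommand{\ax}[1]{\textbf{(#1)}}

\title{The Pure Logic of Secrets on Simplicial Models:\\
Completeness, Non-Finite Axiomatizability and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

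\begin{abstract}
In the sense of Xiong and \AA gotnes, an agent secretly knows $\varphi$ if she
knows $\varphi$ and knows that no other agent does. We determine the logic of
this modality, with S5 knowledge and no knowledge operator in the language, for
every finite set of at least two agents and every non-empty set of
\emph{owners}, the agents whose secrets the language can mention. The relevant
models are Wang's simplicial secrecy models with the largest possible secrecy
neighborhoods. We give strongly complete Hilbert systems whose only rules are
modus ponens and replacement of equivalents.

There is a dichotomy. With one owner, the logic is finitely axiomatizable and
satisfiability is NP-complete. With two or more owners, satisfiability is
PSPACE-complete, and the logic cannot be axiomatized by finitely many axioms and
rules that preserve truth in each model. We also axiomatize the knowledge-free
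fragment of Wang's logic. When there are at least three agents and all are
owners, no finite set of such axioms and rules closes the gap between that
fragment and the logic of secret knowledge.
\end{abstract}

\section{Introduction}

\subsection{Motivation: the laws of secrecy alone}

Xiong and \AA gotnes~\cite{XA} formalized the possession of a secret by the
modality
\begin{equation}\label{eq:XA}
S_a\varphi\quad\Longleftrightarrow\quad
K_a\varphi\land K_a\bigwedge_{b\ne a}\neg K_b\varphi .
\end{equation}
If knowledge operators are available, \eqref{eq:XA} is itself an axiomatization,
but it does not tell us what the laws of secrecy are. For that one needs the
\emph{pure} logic, whose only modalities are the $S_a$. Xiong and \AA gotnes
obtained completeness under assumptions on knowledge weaker than S5. For the
standard setting of several agents with S5 knowledge, each able to have secrets,
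we know of no complete system.

Wang~\cite{Wang} approaches secrecy from the other side. Each vertex of a
simplicial model carries a family of events designated as secret, subject to a
condition that keeps the other agents ignorant of them. Wang asks which
principles appear when these families are constrained further. The two
approaches meet when every admissible event is designated. We call such a model
\emph{full}. Its secrets are determined by the complex and the valuation, and
its secrecy operator is \eqref{eq:XA}. The pure logic of full models therefore
says exactly which patterns of secrets can be produced by the geometry of local
states alone.

\subsection{Why the canonical model is not enough}

An agent who has a secret $\theta$ reveals all her knowledge to the language:
she knows $\varphi$ exactly when $S_a(\theta\land\varphi)$ holds. An agent with
no secret reveals nothing in this way. Her knowledge still matters, since it can
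destroy the secrets of others. A completeness proof must therefore invent local
states for such agents. Each invented state must be informed enough to explain
why some formula is not a secret, and ignorant enough to spare all the existing
secrets. It must also give its holder no secret of her own.

\subsection{Main idea of the paper}

Suppose that $b$ knows $\varphi$. Then $b$ can rule out every state in which
another agent holds a consequence of $\varphi$ as a secret. This gives $b$ a
stronger piece of knowledge, to which the same argument applies. We call the
process \emph{pruning}. Its limit is the largest set of possibilities inside
$\varphi$ that an agent without secrets could entertain, and we use these limits
as the missing local states. If a limit is unsuitable, compactness shows that
finitely many pruning steps already witness the failure. Our axioms turn such
witnesses into derivations.

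\subsection{Main results and contributions}

Let $A$ be a finite set of at least two agents, and let $O\subseteq A$ be the
non-empty set of agents for which the language has a secrecy operator.
\begin{enumerate}
\item We give three Hilbert systems $\LS_0\subseteq\LS_1\subseteq\LS_2$. The
first is strongly complete for all simplicial secrecy models. The second is
strongly complete for full models when $O\ne A$, and the third when $O=A$
(Theorems~\ref{thm:zero} and~\ref{thm:main}). The last two statements also hold
for S5 Kripke models with the semantics \eqref{eq:XA}.

\item The logic of full models is finitely axiomatizable if $|O|=1$. If
$|O|\ge2$, it has no finite axiomatization by axioms and rules that preserve
truth in each model. The same negative result holds for every class of
simplicial secrecy models that contains the finite full ones
(Theorem~\ref{thm:nfa}).

\item If $O=A$ and $|A|\ge3$, the logic of full models has no such finite
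axiomatization even over $\LS_0$ (Theorem~\ref{thm:nfa2}).

\item Satisfiability in full models is NP-complete if $|O|=1$ and
PSPACE-complete if $|O|\ge2$ (Theorem~\ref{thm:complexity}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:semantics}
and~\ref{sec:system} define the semantics and the proof systems.
Section~\ref{sec:complete} proves completeness, Section~\ref{sec:dichotomy}
proves the dichotomy, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Logics of secrets}

The closest work is~\cite{XA}. It introduces \eqref{eq:XA}, shows that the
modality is not normal, and isolates the \emph{interpolation rule}: from
$\varphi\to\psi$ and $\psi\to\chi$, infer $S_a\varphi\land S_a\chi\to S_a\psi$.
Our axioms \ax{T} and \ax{C} and the law $\neg S_a\top$ go back to that paper,
and \ax{Conv} is interpolation written as an axiom.

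Dropping the second occurrence of $K_a$ in \eqref{eq:XA} gives \emph{exclusive
knowledge}, the form quoted in~\cite{Wang}. That operator is not determined by
the owner's local state, and we do not study it. Wang also reports a follow-up
by Xiong and \AA gotnes on exclusive knowledge, which we know only through
Wang's description.

\subsection{Simplicial models}

Simplicial semantics for knowledge is due to Goubault, Ledent and
Rajsbaum~\cite{GLR}. Wang~\cite{Wang} adds secrecy neighborhoods and axiomatizes
the language that has both $K_a$ and $S_a$. The additive shares in
Lemma~\ref{lem:realize} are taken from Wang's representation theorem. Bjorndahl
and Sink~\cite{BS} use a related construction to make Kripke models proper.

\subsection{Logics of defined modalities}

Recovering knowledge from a defined modality, relative to a witness formula, is
a known technique in the logic of knowing whether~\cite{FWD}. Our witness is a
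secret. Our negative results follow the pattern of Monk~\cite{Monk}, in which a
non-representable structure has representable small parts. The NP upper bound
resembles Vardi's small-model arguments for non-normal logics~\cite{Vardi}.

\subsection{Position of the present work}

The new ingredients are pruning, the resulting treatment of agents without
secrets, and the two families of counterexamples in
Section~\ref{sec:dichotomy}. Apart from standard facts about maximal consistent
sets, the only external result we use is that S5 satisfiability is
PSPACE-complete for any fixed number $n\ge2$ of agents~\cite{HM}.

\section{Syntax and Semantics}\label{sec:semantics}

\subsection{Simplicial secrecy models}

Fix a finite set $A$ of agents with $|A|\ge2$. A \emph{pure chromatic complex}
has vertices coloured by agents and a non-empty set of \emph{facets}. Each facet
$F$ has exactly one vertex $v_a(F)$ of each colour $a$, and each vertex lies in
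a facet. We write $\St(v)$ for the set of facets containing $v$, and
$F\sim_aF'$ for $v_a(F)=v_a(F')$.

\begin{definition}[after~\cite{Wang}]
A \emph{simplicial secrecy model} is a pure chromatic complex with a valuation
on its facets and, for each vertex $v$ of colour $a$, a family $N_a(v)$ of sets
of facets. Every $U\in N_a(v)$ must satisfy:
\begin{itemize}
\item[\ax{SN}] for all $F\in\St(v)$ and $b\ne a$, some $F'\sim_bF$ lies outside
$U$.
\end{itemize}
The model is \emph{full} if each $N_a(v)$ contains every set satisfying \ax{SN}
at $v$.
\end{definition}

\subsection{Language and truth conditions}

Fix a non-empty set $O\subseteq A$ of \emph{owners}. The language $\Lang_O$ is
\[
\varphi::=p\mid\top\mid\neg\varphi\mid(\varphi\land\varphi)\mid S_a\varphi
\qquad(a\in O),
\]
where $p$ ranges over countably many variables. Let $\True{\varphi}$ be the set
of facets at which $\varphi$ holds. The modal clause is
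\[
F\models S_a\varphi\quad\text{iff}\quad
\St(v_a(F))\subseteq\True{\varphi}\ \text{ and }\ \True{\varphi}\in N_a(v_a(F)).
\]
We use $K_a$, interpreted by $\sim_a$, only when reasoning about models. In a
full model the modal clause is equivalent to \eqref{eq:XA}.

A formula is \emph{$b$-local} if it is a Boolean combination of $\top$ and
formulas $S_b\psi$. If $b\notin O$, only $\top$ is available.

\begin{example}\label{ex:square}
Take four facets $00,01,10,11$. Agent $a$ sees the first bit, $p$, and agent $b$
sees the second bit, $q$. In the full model, $S_ap$ holds at $10$ and $11$. The
formula $S_a(p\lor q)$ fails at $10$. Although $b$ does not know $p\lor q$
there, $a$ cannot exclude $11$, where he does. If we add a third agent who also
sees the first bit, then $a$ loses all her secrets while her knowledge is
unchanged.
\end{example}

\subsection{Immediate semantic consequences}

\begin{lemma}\label{lem:facts}
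The first two formulas below are valid in all simplicial secrecy models, and the
third is valid in full models.
\begin{enumerate}
\item $\lambda\to K_b\lambda$, for $b$-local $\lambda$.
\item $K_b\varphi\to K_b\neg S_c(\varphi\lor\psi)$, for $c\ne b$.
\item $S_a\varphi\land K_a\psi\to S_a(\varphi\land\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The truth of $S_b\psi$ depends only on the vertex of colour $b$, which gives
(1). If $K_b\varphi$ holds, then $K_b(\varphi\lor\psi)$ holds throughout the
same $\sim_b$-class, so \ax{SN} gives (2). For (3), a subset of a set satisfying
\ax{SN} also satisfies it.
\end{proof}

\subsection{Cell systems}

All our models will be built from the following data.

\begin{definition}
A \emph{cell system} is a non-empty set $\Omega$ together with, for each
$a\in A$, a family $\Cells_a$ of non-empty subsets that covers $\Omega$. Its
members are the \emph{$a$-cells}; they may overlap. A set $Y\subseteq\Omega$ is
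\emph{secret at} the $a$-cell $X$ if $X\subseteq Y$ and no cell of another agent
both meets $X$ and is contained in $Y$.

Let $\Sigma$ be a set of formulas closed under subformulas. A map
$t:\Sigma\to\mathcal P(\Omega)$ is \emph{coherent} if it respects
$\top,\neg,\land$ and, whenever $S_a\varphi\in\Sigma$ and $w\in X\in\Cells_a$,
\[
w\in t(S_a\varphi)\quad\text{iff}\quad t(\varphi)\text{ is secret at }X .
\]
\end{definition}

\begin{lemma}[Realization]\label{lem:realize}
For every cell system there are a pure chromatic complex, finite if $\Omega$ is
finite, a map $\pi$ from its facets onto $\Omega$, and an $a$-cell $X(v)$ for
each vertex $v$ of colour $a$, such that:
\begin{enumerate}
\item $\pi[\St(v)]=X(v)$;
\item $Y$ is secret at $X(v)$ iff $\pi^{-1}Y$ contains $\St(v)$ and satisfies
\ax{SN} at $v$;
\item for every coherent $t$ on $\Sigma$, some full model on this complex has
$\True{\varphi}=\pi^{-1}t(\varphi)$ for all $\varphi\in\Sigma$.
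\end{enumerate}
\end{lemma}

\begin{proof}
Choose an injection $\iota$ of $\Omega$ into an abelian group $G$, with $G$
finite if $\Omega$ is. The vertices are the triples $v=(a,X,g)$ with
$X\in\Cells_a$ and $g\in G$, and $X(v)=X$. The facets are the sets
$\{(a,X_a,g_a):a\in A\}$ for which $\sum_ag_a=\iota(w)$ with
$w\in\bigcap_aX_a$. The point $w$ is unique, and $\pi$ maps the facet to it.

Given a vertex $v=(a,X,g)$ and a point $w\in X$, choose any cells of the other
agents containing $w$. Since $|A|\ge2$, the remaining group elements can be
chosen to make the sum $\iota(w)$. This proves (1) and the surjectivity of
$\pi$. It also shows that the cells $X(u)$, for the other vertices $u$ sharing a
facet with $v$, are exactly the cells of other agents that meet $X$. By (1),
$\St(u)\subseteq\pi^{-1}Y$ iff $X(u)\subseteq Y$, which gives (2). For (3),
interpret each variable $p\in\Sigma$ as $\pi^{-1}t(p)$ and use induction on
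formulas, with (2) for the modal step.
\end{proof}

An S5 Kripke model gives a cell system whose families are partitions, and its
truth sets under \eqref{eq:XA} form a coherent map. Conversely, the facets of a
full model form a Kripke model. Thus full models and S5 Kripke models satisfy
the same sets of $\Lang_O$-formulas.

\section{Axiomatic Systems}\label{sec:system}

\subsection{The systems \texorpdfstring{$\LS_0$ and $\LS_1$}{LS0 and LS1}}

Each of our systems contains all propositional tautologies and has two rules:
modus ponens and
\[
\ax{RE}\qquad\text{from }\varphi\leftrightarrow\psi\text{ infer }
S_a\varphi\leftrightarrow S_a\psi .
\]
The system $\LS_0$ has the following further axioms.
\begin{align*}
&\ax{T}&&S_a\varphi\to\varphi\\
&\ax{Loc}&&\lambda\to\neg S_a(\lambda\lor\chi),
\quad\text{where $\lambda$ is $b$-local and $b\in A\setminus\{a\}$.}
\end{align*}
By \ax{RE}, the second axiom can be used in this form:
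\begin{equation}\label{eq:loc}
\text{if $\lambda$ is $b$-local, $b\ne a$ and }\vdash\lambda\to\varphi,
\text{ then }\vdash\lambda\to\neg S_a\varphi .
\end{equation}
The system $\LS_1$ adds the following axioms, for all $a,c\in O$, equal or not.
\begin{align*}
&\ax{C}&&S_a\varphi\land S_a\psi\to S_a(\varphi\land\psi)\\
&\ax{Int}&&S_a\varphi\land\lambda\to S_a(\varphi\land\lambda),
\quad\text{where $\lambda$ is $S_a\psi$ or $\neg S_a\psi$}\\
&\ax{Conv}&&S_a(\varphi\land\chi)\land S_a(\varphi\lor\psi)\to S_a\varphi\\
&\ax{Pr}&&S_a\bigl(\varphi\land\neg S_c(\varphi\lor\psi)\bigr)\to S_a\varphi
\end{align*}

\subsection{Pruning and the system \texorpdfstring{$\LS_2$}{LS2}}

\begin{definition}[Pruning]
Let $b\in A$. A \emph{$b$-pruning} of $\varphi$ is a finite sequence of formulas
that starts with $\varphi$ and proceeds by steps of two kinds, each with an
arbitrary parameter $\psi$:
\begin{align*}
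&\ax{P1}&&\xi\ \mapsto\ \xi\land\neg S_c(\xi\lor\psi)&&(c\in O,\ c\ne b),\\
&\ax{P2}&&\xi\ \mapsto\ \xi\land\neg S_b\psi&&(\text{only if }b\in O).
\end{align*}
Its \emph{residue} $\rho$ is its last formula. Its \emph{trace} $\varepsilon$ is
the disjunction of the formulas $S_b(\varphi\land\psi)$, where $\psi$ ranges
over the parameters of the \ax{P2} steps. The empty disjunction is $\neg\top$.
\end{definition}

\begin{definition}[Test]
Assume $O=A$. Let $\rho$ and $\varepsilon$ be the residue and trace of a
$b$-pruning of $\varphi$. The pair
\[
(\varphi,\ \rho\lor\varepsilon)
\]
is a \emph{$b$-test of the first kind}. If $\xi$ is a formula and $(\xi,\tau_c)$
is a $c$-test of the first kind for each $c\ne b$, then
\[
\Bigl(\varphi\land\bigl(\rho\to(\xi\land\textstyle\bigwedge_{c\ne b}\neg\tau_c)\bigr),\
S_b\xi\lor\varepsilon\Bigr)
\]
is a \emph{$b$-test of the second kind}.
\end{definition}

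For a $b$-test $(\mu,\tau)$, the falsity of $\tau$ certifies that $b$ does not
know $\mu$; see Lemma~\ref{lem:test}. When $O=A$, the system $\LS_2$ adds to
$\LS_1$ the axiom
\[
\ax{Max}\qquad
S_a\Bigl(\chi\land\bigwedge_{b\ne a}(\mu_b\land\neg\tau_b)\Bigr)
\to S_a\bigwedge_{b\ne a}\mu_b ,
\]
where each $(\mu_b,\tau_b)$ is a $b$-test of either kind. Tests are defined by
their shape alone, so the set of axioms is decidable.

\subsection{Two countermodels}

\begin{example}[Pruning goes beyond interpolation]
Let $O=\{a\}$ and consider the points $1,2,3,4$. Declare the only secret at $1$
to be $\{1\}$. Declare the secrets at both $2$ and $3$ to be $\{2,3\}$ and
$\{1,2,3\}$, and let $4$ have none. This neighborhood structure validates
$\LS_0$, \ax{C}, \ax{Int} and \ax{Conv}. For $\varphi=\{1,2\}$ and $\psi=\{3\}$,
the formula $\varphi\land\neg S_a(\varphi\lor\psi)$ denotes $\{1\}$. Hence
\ax{Pr} fails at $1$, and it is needed even with one owner.
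\end{example}

\begin{example}[It matters whether all agents are owners]
Let $O=\{a,b\}$ and
\[
I:=(S_bq\lor S_b\neg q)\land\neg S_b(p\land q)\land\neg S_b(p\land\neg q).
\]
If $A=O$, two \ax{P2} steps give an instance of \ax{Max} equivalent to
$S_a(p\land I)\to S_ap$. This formula fails if there is a third agent $c$. Add
to the two-agent square of Example~\ref{ex:square} a point $e$ satisfying
$p\land\neg q$. Let $\{e\}$ be a cell of both $a$ and $b$, and give $c$ the
cells $\{10,11,e\}$ and $\{00,01\}$. Then $p\land I$ denotes $\{10,11\}$ and is
a secret of $a$ at $11$, whereas $c$ knows $p$ there.
\end{example}

\section{Soundness and Completeness}\label{sec:complete}

A system is \emph{strongly complete} for a class of models if every consistent
set of formulas is true at a facet of a model in the class.

\subsection{Soundness}

\begin{lemma}\label{lem:test}
For every $b$-test $(\mu,\tau)$, the formula $K_b\mu\to\tau$ is valid in full
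models.
\end{lemma}

\begin{proof}
Consider a $b$-pruning of $\varphi$, and suppose that $K_b\varphi$ holds and
$\varepsilon$ fails at a facet. We show that $b$ knows every formula of the
pruning. For a \ax{P1} step this is Lemma~\ref{lem:facts}(2). For a \ax{P2} step
with parameter $\psi$, the formula $S_b\psi$ is false, since otherwise
Lemma~\ref{lem:facts}(3) would make $\varepsilon$ true. So $K_b\neg S_b\psi$
holds by Lemma~\ref{lem:facts}(1). Therefore
$K_b\varphi\to K_b\rho\lor\varepsilon$ is valid, which settles the first kind.

For the second kind, suppose $K_b\mu$ and $\neg\varepsilon$. Then $K_b\rho$, and
hence $K_b(\xi\land\bigwedge_{c\ne b}\neg\tau_c)$. By the first case,
$\neg\tau_c$ implies $\neg K_c\xi$. Now \eqref{eq:XA} gives $S_b\xi$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
The system $\LS_0$ is sound for all simplicial secrecy models. The systems
$\LS_1$ and, when $O=A$, $\LS_2$ are sound for full models.
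\end{theorem}

\begin{proof}
The rules preserve truth in each model, and \ax{T} is immediate. Axiom \ax{Loc}
follows from Lemma~\ref{lem:facts}(1) and \ax{SN}. In full models, \ax{C} and
\ax{Int} follow from Lemma~\ref{lem:facts}(1,3). The antecedent of \ax{Conv}
gives $K_a\varphi$ and
$K_a\bigwedge_{b\ne a}\neg K_b(\varphi\lor\psi)$, and hence $S_a\varphi$.

Suppose the antecedent of \ax{Pr} holds at $F$. Then $K_a\varphi$ holds at $F$.
Assume that some $b\ne a$ knows $\varphi$ at a facet $F'\sim_aF$. Then $b$ also
knows $\neg S_c(\varphi\lor\psi)$ at $F'$. This follows from
Lemma~\ref{lem:facts}(2) if $b\ne c$, and from Lemma~\ref{lem:facts}(1) if
$b=c$. It contradicts the antecedent, so $S_a\varphi$ holds at $F$.

Finally, under the antecedent of \ax{Max}, agent $a$ knows every $\mu_b$. By
Lemma~\ref{lem:test} she also knows every $\neg K_b\mu_b$. The consequent
follows from \eqref{eq:XA}.
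\end{proof}

\subsection{Canonical preliminaries}

For the system under consideration, let $\Omega$ be the set of maximal
consistent sets, and put
\[
|\varphi|=\{\Gamma\in\Omega:\varphi\in\Gamma\},\qquad
\Sec_b(\Gamma)=\{\varphi:S_b\varphi\in\Gamma\},\qquad
Z_b=\{\Gamma:\Sec_b(\Gamma)=\emptyset\}.
\]
In particular, $Z_b=\Omega$ for $b\notin O$. Recall that
$|\varphi|\subseteq|\psi|$ iff $\vdash\varphi\to\psi$. A set is \emph{closed} if
it is an intersection of sets $|\varphi|$. We use \emph{compactness} in the
following form: if an intersection of closed sets is contained in $|\psi|$, then
so is a finite subintersection.

\begin{theorem}\label{thm:zero}
The system $\LS_0$ is strongly complete for simplicial secrecy models.
\end{theorem}

\begin{proof}
Let the $b$-cells be the classes on which $\Sec_b$ is constant. Suppose that
$S_a\varphi$ belongs to the members of an $a$-cell $X$. Then
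$X\subseteq|\varphi|$ by \ax{T}. If the $b$-cell of some $\Delta\in X$, with
$b\ne a$, were contained in $|\varphi|$, compactness would give a $b$-local
$\lambda\in\Delta$ with $\vdash\lambda\to\varphi$. This contradicts
\eqref{eq:loc}. So $|\varphi|$ is secret at $X$.

Take the complex of Lemma~\ref{lem:realize}, and interpret $p$ as $\pi^{-1}|p|$.
Let $N_a(v)$ consist of the sets $\pi^{-1}|\varphi|$ for which $S_a\varphi$
belongs to the members of $X(v)$. These sets contain $\St(v)$ and satisfy
\ax{SN}. Induction gives $\True{\varphi}=\pi^{-1}|\varphi|$. In the modal step,
$\pi^{-1}|\varphi|=\pi^{-1}|\theta|$ implies
$\vdash\varphi\leftrightarrow\theta$, so \ax{RE} applies.
\end{proof}

For the rest of this section the system is $\LS_1$ if $O\ne A$, and $\LS_2$ if
$O=A$.

\subsection{Explicit and implicit cells}

For $\Gamma\notin Z_a$, define the \emph{explicit $a$-cell}
\[
[\Gamma]_a=\{\Delta\in\Omega:\Sec_a(\Gamma)\subseteq\Delta\}.
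\]

\begin{lemma}\label{lem:explicit}
Let $\Gamma\notin Z_a$.
\begin{enumerate}
\item $\Gamma\in[\Gamma]_a$, and $\Sec_a(\Delta)=\Sec_a(\Gamma)$ for all
$\Delta\in[\Gamma]_a$.
\item If $[\Gamma]_a\subseteq|\varphi|$, then
$S_a(\varphi\land\chi)\in\Gamma$ for some $\chi$.
\item If $[\Gamma]_a\subseteq|\varphi|$ and $c\in O\setminus\{a\}$, then
$[\Gamma]_a\cap|S_c\varphi|=\emptyset$.
\end{enumerate}
\end{lemma}

\begin{proof}
Axiom \ax{T} gives $\Gamma\in[\Gamma]_a$. Fix $\theta\in\Sec_a(\Gamma)$. Given
$\psi$, let $\lambda$ be whichever of $S_a\psi$ and $\neg S_a\psi$ lies in
$\Gamma$. By \ax{Int}, $\theta\land\lambda\in\Sec_a(\Gamma)$. So $\lambda$ lies
in every member of $[\Gamma]_a$, proving (1).

If $[\Gamma]_a\subseteq|\varphi|$, compactness and \ax{C} give
$\chi\in\Sec_a(\Gamma)$ with $\vdash\chi\to\varphi$. Then (2) follows by
\ax{RE}. Also $\vdash S_a\chi\to\varphi$, so (3) follows from (1) and
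\eqref{eq:loc}.
\end{proof}

Call $X\subseteq\Omega$ \emph{stable} if
\[
X\subseteq|\psi|\quad\text{implies}\quad X\cap|S_c\psi|=\emptyset
\qquad\text{for all }\psi\text{ and all }c\in O .
\]
A stable set can be used as a local state without destroying any secret. Let
$\Core_b(\varphi)$ be the intersection of the sets $|\rho|$, where $\rho$ ranges
over the residues of the $b$-prunings of $\varphi$.

\begin{lemma}[Core lemma]\label{lem:core}
For any two residues of $b$-prunings of $\varphi$, some third residue provably
implies both. Moreover, $\Core_b(\varphi)$ is the largest stable subset of
$|\varphi|\cap Z_b$.
\end{lemma}

\begin{proof}
Take a pruning with residue $\rho$ and a second pruning
$\rho'_0,\dots,\rho'_l$. We extend the first by formulas
$\xi_0=\rho,\xi_1,\dots,\xi_l$ with $\vdash\xi_i\to\rho'_i$. Copy each \ax{P2}
step of the second pruning. If $\rho'_{i+1}$ arises by a \ax{P1} step with
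parameter $\psi$, use the same agent and the parameter $\rho'_i\lor\psi$. Since
$\xi_i\lor(\rho'_i\lor\psi)$ is provably equivalent to $\rho'_i\lor\psi$, rule
\ax{RE} gives $\vdash\xi_{i+1}\to\rho'_{i+1}$. The residue $\xi_l$ implies both
given residues.

The pruning with no steps and the single \ax{P2} steps show that
$\Core_b(\varphi)\subseteq|\varphi|\cap Z_b$. Suppose
$\Core_b(\varphi)\subseteq|\psi|$. By compactness and the first assertion, some
residue $\rho$ provably implies $\psi$. For $c\in O\setminus\{b\}$, the residue
$\rho\land\neg S_c(\rho\lor\psi)$ then implies $\neg S_c\psi$. The case $c=b$ is
covered by the inclusion in $Z_b$. Hence the core is stable.

Finally, let $X\subseteq|\varphi|\cap Z_b$ be stable. If $X\subseteq|\xi|$, then
$X$ is contained in the set defined by any pruning step applied to $\xi$. By
induction, $X\subseteq\Core_b(\varphi)$.
\end{proof}

\begin{definition}
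An \emph{implicit $b$-cell} is a non-empty stable set $X\subseteq Z_b$ which, if
$b\in O$, satisfies at least one of the following.
\begin{itemize}
\item[\ax{H1}] For some $c\ne b$, the set $X$ contains a non-empty stable subset
of $Z_c$.
\item[\ax{H2}] Whenever $X\subseteq|\psi|$, some explicit cell of an agent
$c\ne b$ meets $X$ and is contained in $|\psi|$.
\end{itemize}
Let $\Cells_b$ consist of all explicit and implicit $b$-cells.
\end{definition}

\begin{lemma}\label{lem:implicit}
The families $\Cells_b$ form a cell system. If $b\in O$, no set $|\varphi|$ is
secret at an implicit $b$-cell.
\end{lemma}

\begin{proof}
The explicit $b$-cells cover $\Omega\setminus Z_b$. We show that $Z_b$ is an
implicit $b$-cell. If $Z_b\subseteq|\psi|$, compactness gives a conjunction
$\lambda$ of formulas $\neg S_b\theta$, possibly empty, with
$\vdash\lambda\to\psi$. By \eqref{eq:loc}, $Z_b$ misses $|S_c\psi|$ for
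$c\ne b$. So $Z_b$ is stable. Let $\Gamma_0$ be the theory of a full model with
one facet. It belongs to $\Omega$ by soundness and contains no formula
$S_c\psi$. Thus $\{\Gamma_0\}$ is a stable subset of every $Z_c$, and $Z_b$ is
non-empty and satisfies \ax{H1}.

Now let $b\in O$, and let $X\subseteq|\varphi|$ be an implicit $b$-cell. If
\ax{H2} holds, the conclusion is immediate. If \ax{H1} holds, take a non-empty
stable $Y\subseteq X\cap Z_c$. Then $Y$ is an implicit $c$-cell; when $c\in O$,
it satisfies \ax{H1} because it is itself a stable subset of $Z_b$. This cell
meets $X$ and is contained in $|\varphi|$.
\end{proof}

\subsection{Existence lemma}

\begin{lemma}\label{lem:existence}
Suppose that $\Gamma\notin Z_a$, $[\Gamma]_a\subseteq|\varphi|$ and
$S_a\varphi\notin\Gamma$. Then some cell of an agent $b\ne a$ meets $[\Gamma]_a$
and is contained in $|\varphi|$.
\end{lemma}

\begin{proof}
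Write $E=[\Gamma]_a$.

\medskip\noindent\textbf{Case $O\ne A$.}
Choose $b\notin O$. We show by induction that every residue $\rho$ of a
$b$-pruning of $\varphi$ satisfies
\[
E\subseteq|\rho|\qquad\text{and}\qquad S_a\rho\notin\Gamma .
\]
This holds for $\varphi$. Assume it for $\rho$, and let
$\rho'=\rho\land\neg S_c(\rho\lor\psi)$. If $c\ne a$, then $E\subseteq|\rho'|$
by Lemma~\ref{lem:explicit}(3). If $c=a$, then
$S_a(\rho\lor\psi)\notin\Gamma$, since otherwise Lemma~\ref{lem:explicit}(2) and
\ax{Conv} would give $S_a\rho\in\Gamma$. So again $E\subseteq|\rho'|$, by
Lemma~\ref{lem:explicit}(1). In both cases $S_a\rho'\notin\Gamma$ by \ax{Pr}.

It follows that $E\subseteq\Core_b(\varphi)$. By Lemma~\ref{lem:core}, this core
is the required $b$-cell.

\medskip\noindent\textbf{Case $O=A$.}
Suppose there is no such cell. For each $b\ne a$ we construct a $b$-test
$(\mu_b,\tau_b)$ such that
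\begin{equation}\label{eq:goal}
\vdash\mu_b\leftrightarrow\varphi\qquad\text{and}\qquad E\cap|\tau_b|=\emptyset .
\end{equation}
Then $E\subseteq|\bigwedge_{b\ne a}(\mu_b\land\neg\tau_b)|$. By
Lemma~\ref{lem:explicit}(2), \ax{Max} and \ax{RE}, we obtain
$S_a\varphi\in\Gamma$, a contradiction.

Fix $b\ne a$. First observe that
\begin{equation}\label{eq:notrace}
\text{if }\vdash\zeta\to\varphi,\text{ then }E\cap|S_b\zeta|=\emptyset .
\end{equation}
Indeed, a member $\Delta$ of this intersection would give an explicit cell
$[\Delta]_b\subseteq|\varphi|$ meeting $E$. In particular, the trace of a
$b$-pruning of $\varphi$ belongs to no member of $E$.

Put $X=\Core_b(\varphi)$. If $X\cap E=\emptyset$, then compactness and
Lemma~\ref{lem:core} give a residue $\rho$ with $|\rho|\cap E=\emptyset$. The
corresponding test $(\varphi,\rho\lor\varepsilon)$ satisfies \eqref{eq:goal}.

Suppose instead that $X$ meets $E$. Then $X$ is a non-empty stable subset of
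$|\varphi|\cap Z_b$, but by assumption it is not a $b$-cell. So both \ax{H1} and
\ax{H2} fail. The failure of \ax{H2} gives a formula $\psi$ with
$X\subseteq|\psi|$ such that no explicit cell of an agent other than $b$ meets
$X$ and is contained in $|\psi|$.

For $c\ne b$, let
\[
Y_c=\bigcap_\rho\Core_c(\rho),
\]
where $\rho$ ranges over the residues of the $b$-prunings of $\varphi$. By the
maximality in Lemma~\ref{lem:core}, $\Core_c(\rho)$ is monotone in $|\rho|$. The
intersection is therefore taken over a downward directed family of closed stable
sets. If $Y_c\subseteq|\theta|$, compactness puts one member of the family
inside $|\theta|$. Hence $Y_c$ is stable. Since $Y_c\subseteq X\cap Z_c$, the
failure of \ax{H1} forces $Y_c=\emptyset$.

By compactness and directedness, there is now a single residue $\xi$ of a
$b$-pruning of $\varphi$ such that
\[
\vdash\xi\to\psi\qquad\text{and}\qquad
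\Core_c(\xi)=\emptyset\quad\text{for all }c\ne b .
\]
For each $c\ne b$, choose a $c$-pruning of $\xi$ whose residue $\rho_c$ is
inconsistent. Let $\varepsilon_c$ be its trace, and put
$\delta_c=\rho_c\lor\varepsilon_c$. Then $(\xi,\delta_c)$ is a $c$-test of the
first kind. If some $\Delta\in X$ contained $\delta_c$, it would contain a
formula $S_c(\xi\land\theta)$. The explicit cell $[\Delta]_c$ would then meet
$X$ and lie inside $|\psi|$, contrary to the choice of $\psi$. Thus
\[
X\subseteq\Bigl|\,\xi\land\bigwedge_{c\ne b}\neg\delta_c\Bigr| .
\]
So some $b$-pruning of $\varphi$ has a residue $\rho$ that provably implies
$\xi\land\bigwedge_{c\ne b}\neg\delta_c$. Form the test of the second kind from
this pruning and the tests $(\xi,\delta_c)$. Its first component is provably
equivalent to $\varphi$. Its second component, $S_b\xi\lor\varepsilon$, belongs
to no member of $E$, by \eqref{eq:notrace}. This proves \eqref{eq:goal}.
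\end{proof}

\subsection{Completeness}

\begin{theorem}\label{thm:main}
Let $A$ be finite with $|A|\ge2$, and let $\emptyset\ne O\subseteq A$. If
$O\ne A$, then $\LS_1$ is sound and strongly complete for full simplicial
secrecy models. If $O=A$, the same holds for $\LS_2$. Both statements also hold
for S5 Kripke models with the semantics \eqref{eq:XA}.
\end{theorem}

\begin{proof}
Soundness is Theorem~\ref{thm:sound}. For completeness, by
Lemma~\ref{lem:realize} it suffices to show that $\varphi\mapsto|\varphi|$ is
coherent. Let $a\in O$ and $\Gamma\in X\in\Cells_a$.

If $X$ is implicit, then $S_a\varphi\notin\Gamma$, and $|\varphi|$ is not secret
at $X$ by Lemma~\ref{lem:implicit}. If $X$ is explicit, then $X=[\Gamma]_a$ by
Lemma~\ref{lem:explicit}(1). When $S_a\varphi\notin\Gamma$,
Lemma~\ref{lem:existence} shows that $|\varphi|$ is not secret at $X$. When
$S_a\varphi\in\Gamma$, we have $X\subseteq|\varphi|\cap|S_a\varphi|$. A cell of
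another agent that meets $X$ therefore meets $|S_a\varphi|$. It cannot lie
inside $|\varphi|$, by stability if it is implicit and by
Lemma~\ref{lem:explicit}(3) if it is explicit. So $|\varphi|$ is secret at $X$.
\end{proof}

\begin{corollary}
A facet of a simplicial secrecy model satisfies the same $\Lang_O$-formulas as
some facet of a full model if and only if it satisfies all theorems of the
system given by Theorem~\ref{thm:main}.
\end{corollary}

\section{One Owner versus Several}\label{sec:dichotomy}

\subsection{Finite calculi}

A \emph{rule} has the form $\alpha_1,\dots,\alpha_l/\beta$, with formulas of
$\Lang_O$. It is an axiom if $l=0$. It is \emph{sound on a class} if, in every
model of the class in which the premises hold at all facets, the conclusion also
holds at all facets. Modus ponens, \ax{RE} and the interpolation rule are sound
on full models. A \emph{finite calculus} consists of the propositional
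tautologies and all substitution instances of finitely many rules.

Let $\Omega$ now be a finite non-empty set, equipped with operators
$\sigma_a:\mathcal P(\Omega)\to\mathcal P(\Omega)$ for $a\in O$. Given a
valuation, each formula has a \emph{value} in $\mathcal P(\Omega)$, obtained by
interpreting $S_a$ as $\sigma_a$. Call $\sigma$ \emph{$m$-realizable} if, for
any $Y_1,\dots,Y_m\subseteq\Omega$, there is a cell system on $\Omega$ in which
\[
w\in\sigma_a(Y_l)\quad\text{iff}\quad Y_l\text{ is secret at }X
\qquad(a\in O,\ w\in X\in\Cells_a,\ l\le m).
\]

\begin{lemma}\label{lem:local}
Let $\sigma$ be $m$-realizable. Suppose a rule is sound on finite full models
and has at most $m$ subformulas in total. Under any valuation, each of its
substitution instances preserves the property of having value $\Omega$.
\end{lemma}

\begin{proof}
Fix a substitution $s$ under which all premises have value $\Omega$. For each
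subformula $\gamma$ of the rule, let $t(\gamma)$ be the value of $s(\gamma)$. By
$m$-realizability, $t$ is coherent for some cell system on $\Omega$.
Lemma~\ref{lem:realize} gives a finite full model in which the premises of the
rule hold everywhere. Then its conclusion $\beta$ holds everywhere. Since $\pi$
is onto, $t(\beta)=\Omega$.
\end{proof}

\begin{theorem}\label{thm:nfa}
\begin{enumerate}
\item If $|O|=1$, a finite calculus with rules sound on full models derives
exactly the formulas valid in full models.
\item Let $|O|\ge2$, and let $\mathcal K$ be a class of simplicial secrecy
models containing all finite full models. No finite calculus with rules sound on
$\mathcal K$ derives all formulas valid in $\mathcal K$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $O=\{a\}$, then $O\ne A$, and each $\lambda$ in \ax{Loc} is equivalent to
$\top$ or $\neg\top$. So \ax{Loc} can be replaced by $\neg S_a\top$. The other
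axioms of $\LS_1$ are the substitution instances of finitely many formulas.
Apply Theorem~\ref{thm:main}.

(2) Choose $m\ge1$ bounding the number of subformulas of each rule. Fix distinct
$a,b\in O$. Let $N=m+1$, write $[N]=\{1,\dots,N\}$, and put
$\Omega=[N]^2\cup\{o\}$. Define cells as follows.
\begin{itemize}
\item The $b$-cells are the rows $B_i=\{i\}\times[N]$.
\item The $a$-cells are the pairs $\{(i,j),(j,i)\}$ with $i\ne j$, and the set
$R=\{o\}\cup\{(i,i):i\in[N]\}$.
\item Every other agent has the single cell $\Omega$.
\end{itemize}
This falls short of being a cell system only because no $b$-cell contains $o$.
Define ``secret at'' as before, and let $\sigma_d(Y)$ be the union of the
$d$-cells at which $Y$ is secret.

We claim that $\sigma$ is $m$-realizable. A set containing two rows $B_i,B_j$
contains the $a$-cell $\{(i,j),(j,i)\}$, which meets both. So each set is secret
at no more than one row. Given $Y_1,\dots,Y_m$, choose a row $B_i$ at which none
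of them is secret, and add the $b$-cell $B_i\cup\{o\}$. The new cell contains
$B_i$ and meets exactly the same cells of the other agents. It therefore changes
no secret at an old cell, and none of the $Y_l$ is secret at it. Also
$\sigma_b(Y_l)$ misses $B_i\cup\{o\}$. This proves the claim.

By Lemma~\ref{lem:local}, every derivable formula has value $\Omega$. Give $p_i$
the value $B_i$ and $q$ the value $R$. Then $\sigma_b(B_i)=B_i$, so
$\lambda=\bigwedge_{i\le N}\neg S_bp_i$ has value $\{o\}$. Since
$\sigma_a(R)=R$, the formula $\lambda\to\neg S_a(\lambda\lor q)$ fails at $o$.
It is an instance of \ax{Loc}, so it is valid in $\mathcal K$ but not derivable.
\end{proof}

\subsection{Unbounded pruning is necessary}

The obstruction just found lies in $\LS_0$. The next theorem gives an
independent one: with three or more agents, \ax{Max} cannot be replaced by
finitely many principles.

\begin{theorem}\label{thm:nfa2}
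Let $O=A$ and $|A|\ge3$. No extension of $\LS_0$ by the substitution instances
of finitely many rules sound on full models derives all formulas valid in full
models.
\end{theorem}

\begin{proof}
Choose $m\ge1$ as before, and let $N=m+2$. Fix distinct $a,b\in A$ and put
$D=A\setminus\{a,b\}$. The points of $\Omega$ are
\[
z,\qquad x_0,\dots,x_N,\qquad y_0,\qquad y_i^d\quad(1\le i\le N,\ d\in D).
\]
Put $R=\{x_0,\dots,x_{N-1}\}$, $Q=\{x_0,y_0\}$ and $Q_i^d=\{x_i,y_i^d\}$. Every
agent has the cell $\{z\}$. The other cells are:
\begin{itemize}
\item for $a$, the sets $R$ and $\Omega\setminus R$;
\item for $b$, the sets $Q$, $\Omega\setminus Q$, and $\{z,x_j,y_i^d\}$ with
$1\le j<i\le N$ and $d\in D$;
\item for $d\in D$, the sets $Q_i^d$ and the complement of $\bigcup_iQ_i^d$.
\end{itemize}
Nothing is secret at a cell containing $z$, because that cell contains another
agent's cell $\{z\}$. Each remaining cell is disjoint from all other cells of
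the same agent.

Let $H_i=\{z,x_i,\dots,x_N\}$ for $0\le i\le N$. Let $\sigma_e(Y)$ be the union
of the $e$-cells at which $Y$ is secret, with one exception:
\[
\sigma_a(Y)=\emptyset\quad\text{whenever }H_0\subseteq Y .
\]
Axioms \ax{T} and \ax{Loc} always have value $\Omega$. For \ax{Loc}, note that
the value of an $e$-local formula is a union of $e$-cells. Both rules of $\LS_0$
preserve the value $\Omega$.

\medskip\noindent\textbf{Realizability.}
A set that contains $z$ and is secret at $Q_i^d$ contains $x_i$. It contains no
$x_j$ with $1\le j<i$, because of the cell $\{z,x_j,y_i^d\}$. So the set
determines $i$. Given $Y_1,\dots,Y_m$, we can therefore choose $1\le i\le N-1$
such that no $Y_l$ containing $z$ is secret at any $Q_i^d$. Add $H_i$ as a
$b$-cell. Nothing is secret at it, and it misses $Q$, so it misses every
$\sigma_b(Y)$.

Among the cells that avoid $z$, it meets only $R$ and the $Q_j^d$ with $j\ge i$.
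At $R$ it removes exactly the secrets containing $R\cup H_i=H_0$, which is our
exception. At $Q_j^d$ with $j>i$ it removes nothing, since $Q_j^d\cup H_i$
contains the old cell $\{z,x_i,y_j^d\}$. At $Q_i^d$ it removes none of the
$Y_l$, by the choice of $i$. Thus $\sigma$ is $m$-realizable. By
Lemma~\ref{lem:local}, every derivable formula has value $\Omega$.

\medskip\noindent\textbf{A failing instance of \ax{Max}.}
Give $p$ the value $H_0$, and use other variables for the parameters below. We
identify formulas with their values. Fix $c\in D$.

For agent $b$, apply \ax{P2} to $p$ with parameter $Q$. Since $\sigma_b(Q)=Q$,
the result is $H_1$, and the trace is $\sigma_b(\{x_0\})=\emptyset$. Then, for
$i=1,\dots,N-1$, apply \ax{P1} with agent $c$ and parameter $Q_i^c$. The set
$H_i\cup Q_i^c$ contains no cell of an agent other than $c$ except $\{z\}$, so
$\sigma_c(H_i\cup Q_i^c)=Q_i^c$. This step therefore turns $H_i$ into $H_{i+1}$.
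The residue is $\{z,x_N\}$.

For $d\in D$, apply \ax{P2} to $p$ with the parameters $Q_1^d,\dots,Q_N^d$.
Since $\sigma_d(Q_i^d)=Q_i^d$, the result is $\{z,x_0\}$, and the trace is
empty. Then apply \ax{P1} with agent $a$ and parameter $R\cup\{z\}$. As
$\sigma_a(R\cup\{z\})=R$, the residue is $\{z\}$.

Use the resulting tests $(p,\tau_e)$, for $e\ne a$, in \ax{Max} with
$\chi=\top$. The antecedent has value
$\sigma_a(H_0\setminus\{z,x_N\})=\sigma_a(R)=R$. The consequent has value
$\sigma_a(H_0)=\emptyset$. This instance is valid in full models but is not
derivable.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:complexity}
For fixed $A$ and $O$, satisfiability of $\Lang_O$-formulas in full models is
NP-complete if $|O|=1$ and PSPACE-complete if $|O|\ge2$.
\end{theorem}

\begin{proof}
\textbf{One owner.} Hardness is inherited from propositional logic. Let
$O=\{a\}$, and suppose $\varphi$ holds at a facet $F_0$ of a full model. Let
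$\Sigma$ consist of $\top$ and the subformulas of $\varphi$, and put
$m=|\Sigma|$. For $\psi\in\Sigma$, let $Y_\psi\subseteq\True{\psi}$ be the set
of facets at which some agent other than $a$ knows $\psi$.

Select $F_0$ and one facet from each non-empty set
$Y_\psi\setminus\True{\chi}$, for $\psi,\chi\in\Sigma$. Next, for each
$\sim_a$-class $E$ met by these facets and each $\psi\in\Sigma$, select one
facet from $E\setminus\True{\psi}$ and one from $E\cap Y_\psi$, whenever these
sets are non-empty. The set $\Omega$ of selected facets has at most
$(m^2+1)(2m+1)$ elements. Let the $a$-cells be the non-empty sets
$E\cap\Omega$. For every other agent, let the cells be the non-empty sets
$Y_\psi\cap\Omega$. These cover $\Omega$, since $Y_\top$ contains every facet.

We check that $t(\psi)=\True{\psi}\cap\Omega$ is coherent. Suppose
$S_a\chi\in\Sigma$ holds on $E$ and $Y_\psi$ meets $E$. At a common facet some
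$b\ne a$ knows $\psi$. His $\sim_b$-class lies in $Y_\psi$ and contains a facet
refuting $\chi$. Hence a selected facet of $Y_\psi$ refutes $\chi$. So $t(\chi)$
is secret at $E\cap\Omega$. If $S_a\chi$ fails on $E$, then either a selected
facet of $E$ refutes $\chi$, or the cell $Y_\chi\cap\Omega$ meets $E$. In both
cases $t(\chi)$ is not secret there. By Lemma~\ref{lem:realize}, this
polynomial-size cell system, together with $t$, is a certificate of
satisfiability.

\medskip\noindent\textbf{Membership in PSPACE.}
Introduce a variable $q_\psi$ for each subformula $\psi$ of $\varphi$. Let
$\delta$ be the conjunction of equivalences defining each $q_\psi$ from the
variables for its immediate subformulas, using \eqref{eq:XA} in the modal case.
Write $A=\{1,\dots,n\}$, and let $d$ be the modal depth of $\varphi$. By
reflexivity, $(K_1\cdots K_n)^{2d}\delta$ says that $\delta$ holds within $2d$
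steps. Hence $\varphi$ is satisfiable iff
$q_\varphi\land(K_1\cdots K_n)^{2d}\delta$ is S5-satisfiable. This is a
polynomial reduction to a problem in PSPACE~\cite{HM}.

\medskip\noindent\textbf{Hardness for several owners.}
Fix distinct $a,b\in O$, and let $\alpha$ be a formula with modalities
$K_a,K_b$. Take fresh variables $p_a,p_b$ and put $g=S_ap_a\land S_bp_b$. Define
a translation that fixes variables, commutes with the Boolean connectives, and
satisfies
\[
(K_e\psi)^*=S_e\bigl(p_e\land(g\to\psi^*)\bigr)\qquad(e=a,b).
\]
Where $g$ holds, this is equivalent to $K_e(g\to\psi^*)$. So at such points
$\alpha^*$ holds iff $\alpha$ holds in the Kripke model restricted to
$\True{g}$.

Conversely, given a two-agent S5 model on $W$, form a model on
$W\times\{0,1\}^2$ whose two bits are the values of $p_a$ and $p_b$. Agent $e$,
for $e=a,b$, keeps her original relation and also sees $p_e$. All other agents
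have the universal relation. Then $\True{g}=W\times\{(1,1)\}$, and the
restriction to this set is the original model. Thus $\alpha$ is satisfiable iff
$g\land\alpha^*$ is. Two-agent S5 satisfiability is PSPACE-hard~\cite{HM}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

\subsection{Summary of the paper}

We have axiomatized secret knowledge over S5 for every finite set of at least
two agents and every non-empty set of owners. This also identifies, up to
$\Lang_O$-equivalence, the secrecy neighborhoods that simplicial geometry alone
can produce. The second owner marks the boundary, both for finite
axiomatizability by rules sound in each model and for the change from NP to
PSPACE.

\subsection{Future directions}

Our negative results do not exclude finite calculi with side conditions on
variables, or with rules that preserve validity without preserving truth in each
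model. Theorem~\ref{thm:nfa2} needs three agents, and we do not know whether it
holds for two. Finally, the pure logic of exclusive knowledge requires a
different construction, since there the local states of different agents at one
facet cannot be chosen independently.

\end{document}
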